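# A SHORT PROOF THAT THE ACQUISITION OF PHONOTACTICS IN OPTIMALITY THEORY IS INTRACTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract** — A learner of phonotactics in Optimality Theory must choose, among the rankings that fit the data, one whose language is minimal under inclusion. The main theorem of Magri (2011) states that this problem is intractable when the typology is part of the input, and that so is Prince and Tesar's numerical reformulation. This paper proves both statements with one reduction from 3-Satisfiability. The reduction uses a single markedness constraint, so the proof only needs to track which constraints are ranked below it. It also treats minimality under inclusion directly, which closes a gap in the original argument.

## 1. INTRODUCTION

Children hear forms that their language allows, and are not told which forms it forbids. A grammar that allows too much can therefore fit everything they hear. The usual response is to pose the learning problem as in (1).

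(1) *Given:* a typology, and finitely many data from one of its grammars;
*Find:* a grammar of the typology that
- a) accounts for the data;
- b) has an inclusion-minimal language among the grammars that do.

In Optimality Theory (OT; Prince and Smolensky 2004), requirement (1a) alone is easy to meet (Tesar and Smolensky 1998). The theorem that (1b) makes the problem intractable is due to Magri (2010, 2011).¹ It applies even when the learner has time to inspect every candidate. In this it differs from the hardness results of Eisner (2000), Idsardi (2006) and Hao (2024), which concern very large candidate sets described compactly.

The only earlier proof I know is Magri's, which chains three reductions. The first goes from Cyclic Ordering to an auxiliary ordering problem. The second goes on to the reformulation of (1) by Prince and Tesar (2004), using a block of "ballast" constraints and a counting estimate. The third converts Prince and Tesar's numerical measure into the cardinality of a language.

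That proof uses a ranking to encode a linear order. The proof given here uses it to encode only a *set*, namely the set of faithfulness constraints below one markedness constraint. The whole construction is then a five-row table, from which the language and the numerical measure can both be read off.

Section 2 fixes the definitions. Section 3 states the theorem and explains the idea, and section 4 concludes. The proof is in subsection 5.2 of the Appendix. The only outside result it uses is the NP-completeness of 3-Satisfiability.

¹ Comments on Magri's proof refer to the 2011 manuscript. I have not consulted the later journal article (Magri 2013).

## 2. FINDING A CONSISTENT RANKING IS EASY

*Typological specifications* consist of finite sets $\mathcal X$ and $\mathcal Y$ of underlying and surface forms, a nonempty candidate set $Gen(x)\subseteq\mathcal Y$ for each $x\in\mathcal X$, and a finite set $\mathcal C$ of constraints. Each constraint assigns a number of violations to each pair $(x,y)$ with $y\in Gen(x)$. The constraints are divided into *faithfulness* and *markedness* constraints.

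A *ranking* $\gg$ is a linear order on $\mathcal C$. One candidate for $x$ *beats* another if it has fewer violations of the highest ranked constraint that distinguishes them. In order for grammars to be functions, any two candidates for $x$ are assumed to be distinguished by some constraint. The grammar $\mathrm{OT}_\gg$ maps $x$ to the candidate that beats all the others. Its range is the *language* $\mathcal L(\gg)$. In a triplet of an underlying form, an intended winner and a loser, a constraint is a *winner-preferrer* if it assigns more violations to the loser.

A *data set* $D$ is a set of pairs $(x,y)$ with $y\in Gen(x)$. A ranking is *consistent* with $D$ if $\mathrm{OT}_\gg(x)=y$ for all these pairs, and $D$ is *consistent* if such a ranking exists. Let $|Gen(\mathcal X)|$ be the largest number of candidates of an underlying form, and $|Gen(D)|$ the largest such number among the underlying forms in $D$. A problem is *tractable* if it can be solved in time polynomial in the stated size, a comparison of two violation counts being one step.

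(2) *Given:* typological specifications and a data set $D$;
*Find:* a ranking consistent with $D$, or the answer that none exists;
*Size:* $\max\{|\mathcal C|,|D|,|Gen(D)|\}$.

**Claim 1** (Tesar and Smolensky 1998). *The Consistency problem (2) is tractable.*

Their algorithm is Recursive Constraint Demotion. Claim 1 is not used in the proof of the main theorem.

## 3. FINDING A MOST RESTRICTIVE RANKING IS HARD

The formal version of (1) is the universal *Restrictiveness problem* (3), which is problem (27) of Magri (2011).

(3) *Given:* typological specifications and a consistent data set $D$;
*Find:* a ranking $\gg$ consistent with $D$ such that no ranking $\gg'$ consistent with $D$ has $\mathcal L(\gg')\subsetneq\mathcal L(\gg)$;
*Size:* $\max\{|\mathcal C|,|\mathcal X|,|Gen(\mathcal X)|\}$.

Prince and Tesar (2004) propose to estimate restrictiveness from the ranking alone, favoring rankings in which faithfulness is low. In Magri's notation, the quantity to be minimized is (4).

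(4) $\mu_{\rm PT}(\gg)$ = the number of pairs of a faithfulness constraint $F$ and a markedness constraint $M$ with $F\gg M$.

This gives the universal *PT-Restrictiveness problem* (5), which is Magri's problem (32).

(5) *Given:* typological specifications and a consistent data set $D$;
*Find:* a ranking that minimizes $\mu_{\rm PT}$ among those consistent with $D$;
*Size:* $\max\{|\mathcal C|,|D|,|Gen(D)|\}$.

The *decision variants* of (3) and (5) take an integer $k$ as a further input. They ask whether some consistent ranking has $|\mathcal L(\gg)|\le k$ or $\mu_{\rm PT}(\gg)\le k$, respectively. Magri's Claim 2 calls the two problems NP-complete, and he adds that two winner-preferrers per triplet suffice. The following statement covers the search problems, the decision variants and that refinement.

**Claim 2.** *Problems (3) and (5) are NP-hard, and each is tractable if and only if $\mathcal P=\mathcal{NP}$. Their decision variants are NP-complete. All this holds even for instances in which:*

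- *a) each underlying/winner/loser triplet has at most two winner-preferrers;*
- *b) each underlying form has at most four candidates, and each violation count is 0 or 1;*
- *c) there is just one markedness constraint, and it depends only on the surface form;*
- *d) $\mathcal X=\mathcal Y$, no pair $(x,x)$ violates a faithfulness constraint, and all data have the form $(x,x)$.*

Here is the idea. Each occurrence of a literal in a formula receives a faithfulness constraint, and counts as *chosen* when that constraint is ranked below the markedness constraint. The data prevent incompatible choices. Each clause is a marked form, which is repaired exactly when one of its literals is chosen. Shrinking the language thus amounts to satisfying clauses. Since at most one literal per clause can be chosen, each repaired clause also lowers $\mu_{\rm PT}$ by exactly one.

This argument deals with inclusion directly, and that matters. Magri (2011, subsection 5.2) derives the hardness of (3) from that of its decision variant, by solving (3) and counting the forms in the resulting language. But an inclusion-minimal language need not have minimum cardinality. The step cannot be repaired using his instances unless $\mathcal P=\mathcal{NP}$, because they have two candidates per underlying form. Subsection 5.3 proves the following.

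**Claim 3.** *Problem (3) is tractable when each underlying form has at most two candidates.*

## 4. CONCLUSIONS AND FUTURE DIRECTIONS

Magri asks which assumptions on typologies make the acquisition of phonotactics tractable. Claim 2 shows that limiting the interaction among markedness constraints is not enough by itself, since the problem is hard with only one of them. The difficulty already lies in deciding which faithfulness constraints may be violated to repair marked forms. Claim 3 shows that (3) becomes easy when no form has a choice between repairs. It would be useful to find phonologically motivated limits on that choice which are less severe and still ensure tractability.

## 5. APPENDIX

**5.1. Preliminaries on Complexity Theory.** A decision problem is in $\mathcal{NP}$ if its positive instances are exactly those with a certificate of polynomial length that passes a polynomial-time check. It is *NP-complete* if, in addition, every problem in $\mathcal{NP}$ reduces to it by a polynomial-time map that preserves answers. A search problem is *NP-hard* if an NP-complete problem can be decided in polynomial time using any solver for it as a subroutine. The *3-Satisfiability problem* (6) is NP-complete (Cook 1971; Garey and Johnson 1979).

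(6) *Given:* a conjunction $\varphi$ of $m$ clauses, each a disjunction of three literals (variables or negated variables);
*Output:* "yes" iff some truth assignment satisfies $\varphi$;
*Size:* $m$.

**5.2. Proof of claim 2.** Given $\varphi$, let $V$ be the set of its $3m$ occurrences of literals. Regard each clause as the set of its three occurrences, so that the set $K$ of clauses partitions $V$. A *conflict* is a pair $\{u,v\}$ of distinct occurrences that lie in the same clause or are negations of each other. Let $E$ be the set of conflicts, and call $S\subseteq V$ *conflict-free* if no conflict is a subset of $S$. The following observation is the one behind Karp's (1972) reduction of Satisfiability to Clique.

(7) $\varphi$ is satisfiable iff some conflict-free set meets every clause.

Indeed, given a satisfying assignment, choose one true occurrence from each clause. Conversely, the literals of a conflict-free set can all be made true at once, and this satisfies every clause that the set meets.

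Now construct an instance of (3) and (5).² Take a new symbol $o$, and define the forms and the data by
$$B=\{o\}\cup V\cup E,\qquad \mathcal X=\mathcal Y=B\cup K,\qquad D=\{(e,e)\mid e\in E\},$$
where all unions are disjoint. There is one markedness constraint $M$, and a faithfulness constraint $F_v$ for each $v\in V$. Table (8) lists all candidates and all violations.

(8)

| underlying form | candidate | constraints violated, once each |
|---|---|---|
| $x\in\{o\}\cup V$ | $x$ | none |
| conflict $e=\{u,v\}$ | $e$ | $M$ |
| | $o$ | $F_u,\ F_v$ |
| clause $c$ | $c$ | $M$ |
| | each $v\in c$ | $F_v$ |

The instance has $3m+1$ constraints and $O(m^2)$ forms, and is computable in polynomial time. No two candidates for the same form violate the same constraints, so there are no ties. Condition (a) of claim 2 holds because no candidate violates more than two constraints. Condition (c) holds because $M$ is violated exactly by the surface forms in $E\cup K$. Conditions (b) and (d) are immediate.

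For a ranking $\gg$, define the set of chosen occurrences and the set of clauses that it misses:
$$S=\{v\in V\mid M\gg F_v\},\qquad U=\{c\in K\mid c\cap S=\emptyset\}.$$

**Lemma 1.** *A ranking $\gg$ is consistent with $D$ iff $S$ is conflict-free. In that case,*

(9) $\qquad\mathcal L(\gg)=B\cup U\qquad$ *and* $\qquad\mu_{\rm PT}(\gg)=2m+|U|.$

*Proof.* For the underlying form $e=\{u,v\}$, the candidate $e$ beats $o$ iff $F_u\gg M$ or $F_v\gg M$, that is, iff $e\not\subseteq S$. This proves the first assertion.

Suppose that $\gg$ is consistent. Then every form in $B$ is mapped to itself, and so belongs to the language. A clause $c$ is a candidate only for itself, and it beats its competitor $v\in c$ iff $F_v\gg M$, that is, iff $v\notin S$. Hence $c$ belongs to the language iff $c\in U$.

Finally, $S$ contains at most one occurrence from each clause, so $|S|=m-|U|$. The measure $\mu_{\rm PT}$ counts the constraints above $M$, and there are $3m-|S|=2m+|U|$ of them. $\square$

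*Hardness.* Every subset of $V$ is the set $S$ of some ranking. Taking $S=\emptyset$ shows that $D$ is consistent, so the instance is legitimate for every $\varphi$. Moreover, (7) and Lemma 1 give (10).

(10) $\varphi$ is satisfiable iff some consistent ranking has $U=\emptyset$.

By (9), a consistent ranking with $U=\emptyset$ has both a strictly smaller language, under inclusion, and a strictly smaller measure than any consistent ranking with $U\neq\emptyset$. So if $\varphi$ is satisfiable, every solution of (3) and every solution of (5) has $U=\emptyset$. If $\varphi$ is unsatisfiable, no solution does. Computing $U$ from one solution of either problem therefore decides (6), and both problems are NP-hard.

By (9) and (10) again, the thresholds $k=|B|$ and $k=2m$ reduce (6) to the decision variants of (3) and (5), respectively.

*Upper bounds.* On arbitrary instances, the consistency of a given ranking can be checked, and its value $|\mathcal L(\gg)|$ or $\mu_{\rm PT}(\gg)$ computed, in time polynomial in the respective size. Both decision variants are thus in $\mathcal{NP}$, and hence NP-complete.

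They remain in $\mathcal{NP}$ if the ranking is required to begin with a given list of constraints. If $\mathcal P=\mathcal{NP}$, one can therefore find the least attainable value, and then build a ranking that attains it one constraint at a time, all in polynomial time. This solves (5). It also solves (3), since a language of minimum cardinality is inclusion-minimal. Claim 2 is proved. $\square$

² Two ingredients besides (7) have precedents. Keeping the repairs in the language under every ranking is a device from Lemma 5 of Magri (2011). The search for a smallest set of faithfulness constraints to place above a markedness constraint is a step in Prince and Tesar's (2004) Biased Constraint Demotion algorithm.

**5.3. Proof of claim 3.** This subsection serves only the comparison with the original proof. Assume at most two candidates per underlying form.

For any $T\subseteq\mathcal Y$, one can find in polynomial time a ranking consistent with $D$ whose language is contained in $T$, or determine that there is none. If some underlying form has no candidate in $T$, there is none. Otherwise, add $(x,y)$ to $D$ whenever $y$ is the only candidate of $x$ in $T$. All remaining underlying forms have both candidates in $T$. So the desired rankings are exactly those consistent with the enlarged data set, and claim 1 applies.

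Start from any ranking consistent with $D$, with language $L$. Run this test on $T=L\setminus\{y\}$ for each $y\in L$. If a test returns a ranking, restart from that ranking. If none does, the current ranking solves (3). Each restart shrinks the language, so there are at most $|\mathcal X|$ restarts. $\square$

Problem (5) and both decision variants do remain hard with two candidates, as Magri's reductions show. The present construction gives this too, if one borrows his device of one form per faithfulness/markedness pair. In (8), replace the clause forms by a new form $v^*$ for each $v\in V$, with candidates $v^*$ (violating $M$) and $v$ (violating $F_v$). Consistency and $\mu_{\rm PT}$ are unaffected. A consistent ranking now has the language $B\cup\{v^*\mid v\notin S\}$, of cardinality $|B|+2m+|U|$, so the threshold for the language becomes $|B|+2m$.
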